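\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Small Bias and Bounded Fourier Growth Need $k\log(k)\log(N)$ Random Bits for the Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rao showed that a sign matrix with small-bias entries is a restricted isometry on $k$-sparse vectors in $\R^N$ with the optimal number of rows, at a cost of $O(k\log(k)\log(N/k))$ random bits.
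This is a factor $\log(k)$ more than the union bound suggests.
We prove that the factor is necessary when $N$ is at least a fixed power of $k$.
There is a $k^{-\Omega(k\log N)}$-biased distribution under which \emph{every} matrix fails the restricted isometry property.
The same distribution fools, with the same error, all tests of Fourier growth $k^{1/2-\gamma}$, and the exponent $1/2$ is sharp.
More generally, for every number of rows $Q$ from the optimum up to $k^2\log N$, the bias needed to force the property is $k^{-\Theta(k^2\log^2(N)/Q)}$.
\end{abstract}

\section{Introduction}

The $(k,\eta)$-restricted isometry property (RIP) of Cand\`es and Tao~\cite{CT05} asks that a matrix $\Phi\in\R^{Q\times N}$ obey
\begin{equation}\label{eq:rip}
(1-\eta)\|x\|_2^2\leq\|\Phi x\|_2^2\leq(1+\eta)\|x\|_2^2
\end{equation}
whenever $x$ has at most $k$ non-zero entries.
We treat $\eta\in(0,1)$ as a constant, and consider matrices $\Phi=A/\sqrt Q$ with $A\in\{-1,1\}^{Q\times N}$.

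A uniformly random $A$ has this property with $Q=O(k\log(N/k))$ rows~\cite{BDDW08}, and no matrix does better~\cite{FPRU10}.
Deterministic constructions are far behind.
Arguments based on coherence stop at about $k^2$ rows.
This bound was first passed in~\cite{BDFKK11}, and K\"ummerle and Mixon~\cite{KM26} recently reached $k^{3/2+o(1)}$ rows, in both cases for $N$ not much larger than $Q$.

To keep the optimal number of rows with less randomness, one can fill $A$ with the output of a pseudorandom generator.
Bounded independence gives a seed of length $O(k\log(N/k)\log(N))$~\cite{CW09}, and the generator of~\cite{KN10} gives $O(k\log(N/k)\log(k\log(N/k)))$.
Bandeira, Fickus, Mixon, and Moreira~\cite{BFMM16} used the small bias of the Legendre symbol, with a few more rows than optimal.
Rao~\cite{Rao23} then proved that any distribution of bias $k^{-Ck\log(N/k)}$ gives the optimal number of rows, for a seed of length $O(k\log(k)\log(N/k))$.

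The union bound behind these results has only $\exp(O(k\log(N/k)))$ terms.
One might therefore expect a better analysis to remove the factor $\log(k)$, or a generator that fools more than parities to do so.
We show that the first is impossible, and that the second is impossible for a large family of generators.

Say that a test has \emph{Fourier growth} $b$ if, after any restriction of its variables, its Fourier coefficients of degree $j$ have absolute values summing to at most $b^j$.
Write $\F_b$ for the class of these tests.
Parities have growth $1$.
Circuits of depth $d$ and size $S$ have growth $O(\log S)^{d-1}$~\cite{Tal17}.
Read-once branching programs of width $w$ on $n$ bits have growth $O(\log n)^w$~\cite{CHRT18}, and $O(w^2)$ if they are permutation programs~\cite{RSV13}.
Bounded Fourier growth is also the hypothesis of the general-purpose generator of~\cite{CHHL19}.

\begin{theorem}\label{thm:main}
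For all $\eta\in(0,1)$ and $\gamma\in(0,1/2]$ there are constants $c,C>0$ with the following property.
Let $k\geq C$, $N\geq k^C$ and $k\log N\leq Q\leq k^2\log N$, and set
\[
\ell=\frac{k^2\log^2(N)}{Q},\qquad b=k^{1/2-\gamma}.
\]
\begin{enumerate}
\item There is a distribution on $\{-1,1\}^{Q\times N}$ that fools $\F_b$ with error $k^{-c\ell}$, such that every matrix in its support violates the lower inequality in Eq.~\eqref{eq:rip}.
In particular, this distribution is $k^{-c\ell}$-biased.
\item If $Q\geq Ck\log N$, then a sample from any $k^{-C\ell}$-biased $C\ell$-wise independent distribution satisfies the $(k,\eta)$-restricted isometry property with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

A distribution that fools parities, or conjunctions, with error $\eps$ gives each matrix probability at most $2^{-QN}+\eps$.
So a generator whose RIP is deduced only from fooling such a subclass of $\F_b$ must have seed length $\Omega(\ell\log k)$.
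The second part and the generators of~\cite{NN93,AGHP92} attain this length.
For the optimal number of rows it is
\[
\Theta(k\log(k)\log(N)).
\]
Thus the bound of~\cite{Rao23} is tight for its method.
Likewise, an analysis of Legendre symbol matrices that uses only their bias needs a prime with this many digits.

Since $\eta$ may be close to $1$, the matrices in the first part nearly annihilate a sparse vector.
With the optimal number of rows, we can also make $\ell_1$-minimization fail on noiseless data.
The lower bound therefore applies to compressed sensing by basis pursuit, however it is analyzed.

\begin{theorem}\label{thm:bp}
For all $K\geq1$ and $\gamma\in(0,1/2]$ there are constants $c,C>0$ with the following property.
Let $k\geq C\max\{1,\log\log N\}$, $N\geq k^C$ and $k\log N\leq Q\leq Kk\log N$.
There is a distribution on $\{-1,1\}^{Q\times N}$ that fools $\F_{k^{1/2-\gamma}}$ with error $k^{-ck\log N}$, such that for every $A$ in its support there are a $k$-sparse $x$ and a vector $y$ with $Ay=Ax$ and $\|y\|_1<\|x\|_1$.
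\end{theorem}

These theorems limit what follows from a pseudorandomness guarantee.
They do not rule out a particular generator doing better for other reasons.
They also leave open the case where $N$ is a small power of $k$.
The range $N\geq k^C$ does contain the regime $\log k=o(\log\log N)$, in which~\cite{Rao23} improves on~\cite{KN10}.

The closest earlier lower bounds concern a single test.
Bun and Steinke~\cite{BS15} determined the independence needed for Chernoff bounds.
Derksen, Ivanov, Lee, and Viola~\cite{DILV24} showed that small bias gives no better tail bounds than the independence it implies.
Such results exhibit one exponentially unlikely event whose probability is too large.
This obstructs a union bound, but it does not make the restricted isometry property fail.
Ding, Kunisky, Wein, and Bandeira~\cite{DKWB21} planted a sparse vector near the kernel of a Gaussian matrix, and showed that the low-degree likelihood ratio stays bounded up to degree $o(k^2/Q)$.
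We also plant a vector near the kernel.
However, their distribution has fourth moments that are off by about $N^{-2}$, and we need errors as small as $k^{-ck\log N}$.
The second part of Theorem~\ref{thm:main} is a short combination of~\cite{Rao23} with an observation of Koiran and Zouzias~\cite{KZ14}, and is included to show tightness.

The proof of the lower bound has two steps.
We first plant a near-dependency of adjustable strength $\lambda$ among $k$ columns.
The expectation of a test in $\F_b$ is a bounded analytic function of $\lambda$ on a disc of radius about $\sqrt k/b$.
Its value at full strength can therefore be extrapolated from $t$ weak strengths with error about $(b/\sqrt k)^t$, and this is the source of the factor $\log(k)$.
After a truncation the weak plantings have bounded densities, so each marginal of the planted distribution looks to the test like a bounded function.

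We then hide the $k$ columns among many uniform ones.
The bounded functions average out to almost zero, so they can be subtracted from a small multiple of the uniform density without making it negative, except on a negligible set.
This cancels what the tests can see, and leaves the planted vector in place.
Cancelling Fourier coefficients by mixing in a correction goes back at least to~\cite{AGM03}.

\section{Preliminaries}

Logarithms are natural.
For a function $f$ on a Boolean cube, $\E[f]$ is its mean under the uniform distribution, and densities are taken with respect to that distribution.
We identify $f$ with its multilinear extension $f(z)=\sum_U\hat f(U)\prod_{i\in U}z_i$.
For a random variable $\xi$ we write $\|\xi\|_q=\E[|\xi|^q]^{1/q}$.

\begin{definition}
For $b\geq1$, the class $\F_b$ consists of the functions $f:\{-1,1\}^n\to[-1,1]$, for any $n$, such that every $g$ obtained by fixing a possibly empty set of variables of $f$ satisfies $\sum_{|U|=j}|\hat g(U)|\leq b^j$ for all $j\geq1$.

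A distribution $D$ fools a class with error $\eps$ if $|\E_D[f]-\E[f]|\leq\eps$ for every $f$ in the class.
It is $\eps$-biased if it fools parities with error $\eps$, and $\eps$-biased $p$-wise independent if it does so for parities of at most $p$ variables.
\end{definition}

The class $\F_b$ is convex and closed under fixing variables, so it is closed under averaging over variables.
The next lemma is the random restriction argument of~\cite{CHHL19}, used with complex increments.

\begin{lemma}\label{lem:complex}
Let $f\in\F_b$, $y\in[-1/2,1/2]^n$ and $w\in\mathbb C^n$ with $\|w\|_\infty\leq1/(4b)$.
Then $|f(y+w)|\leq2$.
\end{lemma}
\begin{proof}
Independently for each $i$, let $\xi_i$ equal $2w_i$ with probability $1/2$, and otherwise let it be a random sign with mean $2y_i$.
By multilinearity, $f(y+w)=\E[f(\xi)]$.
Each value of $f(\xi)$ is a restriction of $f$ evaluated at a point with coordinates of modulus at most $1/(2b)$.
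Its modulus is at most $\sum_{j\geq0}b^j(2b)^{-j}=2$.
\end{proof}

Let $\Omega=\{-1,1\}^Q$ be the set of possible columns.
For a function on $\Omega^T$ and $a\in T$, let $\E_a$ denote averaging over column $a$.
We need a standard moment bound for degenerate U-statistics.

\begin{lemma}\label{lem:ustat}
Let $h:\Omega^T\to\R$ satisfy $\E_ah=0$ for all $a\in T$.
Let $V_{a,i}$, for $a\in T$ and $i\in[L]$, be independent uniform columns.
Then for $q\geq2$,
\[
\Big\|L^{-|T|}\sum_{\iota\in[L]^T}h\big((V_{a,\iota(a)})_{a\in T}\big)\Big\|_q\leq\big(2\sqrt{q/L}\big)^{|T|}\|h\|_\infty.
\]
\end{lemma}
\begin{proof}
If $\xi_1,\ldots,\xi_L$ are i.i.d.\ with mean zero, then symmetrization and the inequalities of Khintchine and Minkowski give $\|L^{-1}\sum_i\xi_i\|_q\leq2\sqrt{q/L}\,\|\xi_1\|_q$.
Apply this conditionally on all $V_{a',i}$ with $a'\neq a$.
It bounds the norm by $2\sqrt{q/L}$ times the norm of the same average with $\iota(a)$ fixed to $1$.
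Repeat for each $a\in T$.
\end{proof}

Finally, we quote two results.
The first is the Hanson-Wright inequality for small-bias distributions~\cite[Lemma 3.1]{Rao23}, used only for the second part of Theorem~\ref{thm:main}.
Here $\|B\|_{S_2}$ is the Frobenius norm and $\|B\|_2$ is the operator norm.

\begin{theorem}\label{thm:hw}
For an absolute constant $C_0\geq1$, if $p\geq2$ is a power of $2$, $z\in\{-1,1\}^n$ is $\eps$-biased $2p$-wise independent, and $B$ is symmetric, then
\[
\E\big[(z^TBz-\tr(B))^p\big]\leq\eps\Big(\sum_{i,j}|B_{i,j}|\Big)^p+C_0^p\max\{\sqrt p\,\|B\|_{S_2},\,p\|B\|_2\}^p.
\]
\end{theorem}

The second is a special case of a theorem on random polytopes~\cite[Theorem 4.2]{LPRT05}, used only for Theorem~\ref{thm:bp}.

\begin{theorem}\label{thm:lprt}
For an absolute constant $C_0\geq1$, if $Q\geq C_0$ and $C_0Q\leq L\leq2^Q$, then a uniform $G\in\{-1,1\}^{Q\times L}$ has the following property with probability at least $0.99$.
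Every $r\in\R^Q$ can be written as $Gy$ with
\[
\|y\|_1\leq C_0\max\Big\{\|r\|_\infty,\ \|r\|_2/\sqrt{\log(L/Q)}\Big\}.
\]
\end{theorem}

\section{Proof of the Main Theorem}

Let $k,N,Q,\ell,b$ be as in Theorem~\ref{thm:main}, so that $\log N\leq\ell\leq k\log N$.
The construction has a constant parameter $M\geq1$, which will depend on $\eta$ or on $K$.
The constant $C$ is chosen last, and we freely use that $k$ and $\log(N)/\log(k)$ are large in terms of $M$ and $\gamma$.

We begin with the planted distribution.
Let $m=\lfloor k/2\rfloor$.
Let $X\in\{-1,1\}^{Q\times m}$ be uniform, and let $Z\in\R^{Q\times m}$ have independent standard Gaussian entries, independent of $X$.
For each row $j$, put $v_j=m^{-1/2}\sum_aX_{j,a}$, and let $u_j$ be the point of $[-M^2,M^2]$ closest to $Mv_j$.
For $\lambda\in[0,1]$, set
\[
Z^\lambda_{j,a}=Z_{j,a}+\lambda u_j/\sqrt m.
\]
Given $X$ and $Z$, let $Y^\lambda\in\{-1,1\}^{Q\times m}$ have independent entries with means $\frac12\sin(Z^\lambda_{j,a})$.
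The planted matrix of strength $\lambda$ is $P^\lambda=(X,Y^\lambda)\in\Omega^{2m}$.
Note that $P^0$ is uniform.

Our main lemma says that, after discarding an unlikely event, each marginal of $P^1$ can be replaced by a bounded function without a test in $\F_b$ noticing.

\begin{lemma}\label{lem:local}
There is a constant $c_1\in(0,1]$, depending on $M$ and $\gamma$, such that the following holds with $\beta=k^{-c_1\ell}$.
There are functions $\nu:\Omega^{2m}\to[0,\infty)$ and $\sigma_T:\Omega^T\to\R$, for non-empty $T\subseteq[2m]$, such that
\begin{enumerate}
\item[(a)] $\nu$ is at most the density of $P^1$, and $\E[\nu]\geq0.99$;
\item[(b)] $\|\sigma_T\|_\infty\leq N^{|T|/20}$;
\item[(c)] $|\E[(\nu_T-\sigma_T)f]|\leq\beta(4k)^{-|T|}$ for all $f\in\F_b$ on $\Omega^T$, where $\nu_T=\big(\prod_{a\notin T}\E_a\big)\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Weak plantings.}
Fix a set $T$ of $s\geq1$ columns, of which $s_X$ are among the first $m$ and $s_Y$ are among the last $m$.
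Let $W_T^\lambda$ consist of the columns of $(X,Z^\lambda)$ indexed by $T$.
Let $R_T^\lambda$ be the density of the law of $W_T^\lambda$ with respect to the law of $W_T^0$.
The rows are independent, and the factor of $R_T^\lambda$ for one row is
\[
\E\Big[\exp\Big(\frac{\lambda u}{\sqrt m}\sum_az_a-\frac{\lambda^2u^2s_Y}{2m}\Big)\Big],
\]
where $z$ lists the $s_Y$ real entries, and $u$ is distributed as $u_j$ given the $s_X$ observed signs.
By a Gaussian integral, the second moment of this factor under the law of $W^0_T$ is $\E[\exp(\alpha uu')]$.
Here $\alpha=\lambda^2s_Y/m\leq1$, and $u,u'$ are conditionally independent given the observed signs.

Regard $u$ as a function of $m$ signs.
Then $\E[uu']$ is the sum of $\hat u(U)^2$ over the subsets $U$ of the observed coordinates.
Since $u$ is odd, $\hat u(\emptyset)=0$.
Since $u$ is symmetric, we may take the observed set to be random, and then it contains a given non-empty $U$ with probability at most $s_X/m$.
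Hence $\E[uu']\leq(s_X/m)\E[u^2]\leq M^2s_X/m$.
Using $|uu'|\leq M^4$ and $e^y\leq1+y+y^2e^{|y|}$, we get
\[
\E[\exp(\alpha uu')]\leq1+\alpha M^2s_X/m+\alpha^2M^8e^{M^4}\leq\exp(C_1\lambda^2s^2/k^2)
\]
for some $C_1=C_1(M)\geq1$.
Put $s_0=k^2\log(N)/(100C_1Q)$, and note that $s_0\geq1/(100C_1)$.
Multiplying over the $Q$ rows gives
\begin{equation}\label{eq:second}
\E\big[R_T^\lambda(W_T^\lambda)\big]=\E\big[R_T^\lambda(W_T^0)^2\big]\leq N^{s/100}
\qquad\text{whenever }\lambda\leq\min\{1,\sqrt{s_0/s}\}.
\end{equation}

\emph{Interpolation nodes.}
For each $s\in[2m]$ we choose a set $\Lambda_s$ of strengths to which Eq.~\eqref{eq:second} applies, with weights $c_{s,\lambda}$.
If $s\leq s_0$, take $\Lambda_s=\{1\}$ with weight $1$.
If $s>s_0$, take
\[
\rho=\sqrt{s_0/s},\qquad t=\Big\lfloor\frac{s\log N}{100\log(2e/\rho)}\Big\rfloor,\qquad\Lambda_s=\{i\rho/t:0\leq i\leq t\}.
\]
In this case $\log(2e/\rho)\leq\min\{2s/s_0,\log k\}$, and therefore
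\begin{equation}\label{eq:t}
t+1\geq\max\Big\{\frac{s_0\log N}{200},\ \frac{Cs}{100}\Big\}.
\end{equation}
In particular $t\geq1$.
Let $c_{s,\lambda}=\prod_{\lambda'\in\Lambda_s\setminus\{\lambda\}}(1-\lambda')/(\lambda-\lambda')$ be the Lagrange weights for evaluation at $1$.
Then
\[
\sum_{\lambda\in\Lambda_s}|c_{s,\lambda}|\leq\sum_{i=0}^t\frac{(t/\rho)^t}{i!\,(t-i)!}=\frac{(2t/\rho)^t}{t!}\leq(2e/\rho)^t\leq N^{s/100}.
\]
Also $|\Lambda_s|=t+1\leq2^t\leq N^{s/100}$.
Both of these bounds are trivially true when $s\leq s_0$.

\emph{Truncation.}
Let $\mathcal E$ be the event that $R_T^\lambda(W_T^\lambda)\leq N^{|T|/25}$ for all non-empty $T$ and all $\lambda\in\Lambda_{|T|}$.
It is determined by $(X,Z)$, and the same event will be used for every strength.
By Eq.~\eqref{eq:second} and Markov's inequality, it fails with probability at most
\[
\sum_{s\geq1}k^s\cdot N^{s/100}\cdot N^{s/100-s/25}=\sum_{s\geq1}(kN^{-1/50})^s\leq0.01.
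\]
Define $\nu^\lambda(A)=|\Omega|^{2m}\Pr[\mathcal E\text{ and }P^\lambda=A]$, and let $\nu^\lambda_T$ be its marginal on $T$.
Set
\[
\nu=\nu^1,\qquad\sigma_T=\sum_{\lambda\in\Lambda_{|T|}}c_{|T|,\lambda}\,\nu_T^\lambda.
\]
Then (a) holds.

Let $s=|T|$ and $\lambda\in\Lambda_s$.
The law of $W_T^\lambda$, restricted to $\mathcal E$, is at most $N^{s/25}$ times the law of $W_T^0$.
The columns of $P^\lambda$ in $T$ are obtained from $W_T^\lambda$ by a rounding that uses fresh randomness, does not depend on $\lambda$, and takes $W_T^0$ to a uniform matrix.
So $0\leq\nu_T^\lambda\leq N^{s/25}$, and (b) follows from the bound on the weights.

\emph{Extrapolation.}
If $s\leq s_0$ then $\sigma_T=\nu_T$, so it remains to prove (c) for $s>s_0$.
View $f$ as a function of all $2m$ columns.
By multilinearity,
\[
g(\lambda):=\E[\nu_T^\lambda f]=\E_{X,Z}\big[\mathbf 1_{\mathcal E}\,f\big(X,\tfrac12\sin(Z^\lambda)\big)\big],
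\]
where the sine is applied entrywise.
The integrand is an entire function of $\lambda$.
For real $z$ and complex $|w|\leq1$, we have $\frac12|\sin(z+w)-\sin(z)|\leq|w|$.
Lemma~\ref{lem:complex}, applied to $f(X,\cdot)$ at $y=\frac12\sin(Z)$, therefore bounds the integrand by $2$ for all complex $\lambda$ with $|\lambda|\leq\sqrt m/(4bM^2)$.
So $g$ is holomorphic and bounded by $2$ inside this disc, whose radius is at least $2+k^{\gamma/2}$.

The function $g$ is real on $[0,1]$.
The remainder formula for Lagrange interpolation, Cauchy's estimate, and Eq.~\eqref{eq:t} give
\[
\Big|g(1)-\sum_{\lambda\in\Lambda_s}c_{s,\lambda}g(\lambda)\Big|
\leq\max_{\xi\in[0,1]}\frac{|g^{(t+1)}(\xi)|}{(t+1)!}
\leq2k^{-\gamma(t+1)/2}
\leq k^{-\gamma s_0\log(N)/800}\cdot2k^{-\gamma Cs/400}.
\]
Since $s_0\log N=\ell/(100C_1)$, the first factor is $k^{-c_1\ell}$ with $c_1=\gamma/(80000C_1)$.
The second is at most $(4k)^{-s}$ once $C\geq800/\gamma$.
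\end{proof}

We next hide the planted columns.
Call a property of sign matrices with $Q$ rows \emph{monotone} if it is preserved by inserting further columns.
Let $L=\lceil\sqrt N\rceil$, and let $G\in\{-1,1\}^{Q\times L}$ be uniform and independent of $P^1$.

\begin{lemma}\label{lem:hide}
Suppose that the matrix $(P^1,G)$ has a monotone property $\mathcal B$ with probability at least $0.95$.
Then there is a distribution on $\{-1,1\}^{Q\times N}$ that is supported on $\mathcal B$ and fools $\F_b$ with error $\sqrt\beta$.
\end{lemma}

\begin{proof}
Consider matrices $V$ with columns $V_{a,i}$, for $a\in[2m]$ and $i\in[L]$, in lexicographic order.
For $\iota\in[L]^{2m}$, let $V_\iota=(V_{a,\iota(a)})_{a\in[2m]}$.
Let $\Delta_T=\prod_{a\in T}(I-\E_a)$, and define
\[
\mu(V)=\E_\iota[\nu(V_\iota)],\qquad H(V)=\sum_{T\neq\emptyset}\E_\iota[(\Delta_T\sigma_T)(V_\iota)],
\]
where $\iota$ is uniform.
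Expanding the identity $I=\prod_a((I-\E_a)+\E_a)$ gives the Hoeffding decomposition $\nu=\E[\nu]+\sum_{T\neq\emptyset}\Delta_T\nu_T$.

Let $f\in\F_b$ be a function of $V$.
Let $f_{\iota,T}$ be its average over all columns other than $V_{a,\iota(a)}$, $a\in T$.
The operator $\Delta_T$ is self-adjoint, and $\Delta_Tf_{\iota,T}$ is a signed sum of $2^{|T|}$ members of $\F_b$.
By Lemma~\ref{lem:local}(c),
\begin{equation}\label{eq:cancel}
\big|\E[(\mu-H-\E[\nu])f]\big|
=\Big|\sum_{T\neq\emptyset}\E_\iota\E\big[(\nu_T-\sigma_T)\Delta_Tf_{\iota,T}\big]\Big|
\leq\sum_{s\geq1}k^s2^s\beta(4k)^{-s}=\beta.
\end{equation}

Next we show that $H$ is almost always small.
We have $\|\Delta_T\sigma_T\|_\infty\leq(2N^{1/20})^{|T|}$, and $\E_a\Delta_T\sigma_T=0$ for $a\in T$.
Lemma~\ref{lem:ustat} with $q=N^{1/4}$ gives
\[
\|H\|_q\leq\sum_{s\geq1}\big(4kN^{1/20}N^{-1/8}\big)^s\leq\frac1{200}.
\]
Since $\log(1/\beta)\leq k\log(k)\log(N)\leq N^{1/10}$, it follows that
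\begin{equation}\label{eq:tail}
\E[(H-0.01)_+]\leq\E[|100H|^q]\leq2^{-q}\leq\beta.
\end{equation}

Now consider the non-negative function
\[
\mu'=\mu+(0.01-H)_+=(\mu-H)+0.01+(H-0.01)_+.
\]
By Eqs.~\eqref{eq:cancel} and~\eqref{eq:tail}, $|\E[\mu'f]-(\E[\nu]+0.01)\E[f]|\leq2\beta$ for all $f\in\F_b$, including $f=1$.
As $\ell\geq\log N$, we may assume that $\beta$ is smaller than any given constant.
Thus $0.98\leq\E[\mu']\leq1.02$, and the distribution with density $\mu'/\E[\mu']$ fools $\F_b$ with error $5\beta$.

Form a \emph{block} by sampling $V$ from this distribution and appending an independent copy of $G$.
A block also fools $\F_b$ with error $5\beta$.
Since $\mu'\geq\mu$ and $\mathcal B$ is monotone, Lemma~\ref{lem:local}(a) shows that a block has property $\mathcal B$ with probability at least $(0.95-0.01)/1.02\geq0.9$.

Place $J=\lceil\log(1/\beta)\rceil$ independent blocks side by side.
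They occupy $(2m+1)LJ\leq N$ columns, and we fill the rest uniformly.
Replacing one block at a time by a uniform one shows that the result fools $\F_b$ with error $5J\beta$.
It lacks property $\mathcal B$ with probability at most $10^{-J}\leq\beta$.
After conditioning on $\mathcal B$, the error is at most $(5J+2)\beta\leq\sqrt\beta$.
\end{proof}

It remains to exhibit the planted vector.
Let $\kappa=1/(2\sqrt e)$, and let $x^*\in\R^{2m}$ have its first $m$ entries equal to $-\kappa M/\sqrt m$ and its last $m$ entries equal to $1/\sqrt m$.

\begin{lemma}\label{lem:kernel}
With probability at least $0.99$, $\|P^1x^*\|_2^2\leq200Q$.
\end{lemma}
\begin{proof}
Entry $j$ of $P^1x^*$ is $v_j'-\kappa Mv_j$, where $v_j'=m^{-1/2}\sum_aY^1_{j,a}$.
Given $X$ alone, the signs $Y^1_{j,a}$ are independent with mean $\kappa\sin(u_j/\sqrt m)$.
We have $|\sqrt m\sin(u_j/\sqrt m)-u_j|\leq M^6/(6m)\leq1$, and
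\[
\E[(u_j-Mv_j)^2]\leq M^2\,\E[v_j^2\mathbf 1_{|v_j|>M}]\leq\E[v_j^4]\leq3.
\]
Separating the conditional variance from the conditional mean,
\[
\E[(v_j'-\kappa Mv_j)^2]\leq1+\kappa^2\,\E\big[(\sqrt m\sin(u_j/\sqrt m)-Mv_j)^2\big]\leq1+8\kappa^2\leq2.
\]
Sum over $j$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, take $M=50/\sqrt{1-\eta}$.
Then $(1-\eta)\|x^*\|_2^2>2500\kappa^2>200$.
Let $\mathcal B$ be the monotone property that $\|Ax\|_2^2<(1-\eta)Q\|x\|_2^2$ for some $k$-sparse $x$.
By Lemma~\ref{lem:kernel}, $P^1$ has this property with probability at least $0.99$.
Lemma~\ref{lem:hide} gives the required distribution, with $c=c_1/2$.

For the second part, let $C_2=128e^2C_0^2/\eta^2$ and
\[
s=\lceil C_2k^2\log(N)/Q\rceil,\qquad\tau=\eta s/(4k).
\]
Then $2\leq s\leq k$.
Let $p$ be a power of $2$ with $4s\log N\leq p<8s\log N$, so that $p\leq Q$ and $2p\leq C\ell$.
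Fix an $s$-sparse unit vector $x$.
As in~\cite{Rao23}, apply Theorem~\ref{thm:hw} to the block-diagonal matrix with $Q$ blocks equal to $xx^T/Q$.
Its entries have absolute sum $\|x\|_1^2\leq s$, its Frobenius norm is $Q^{-1/2}$, and its operator norm is $1/Q$.
Hence
\[
\Pr\big[\,\big|\|\Phi x\|_2^2-1\big|>\tau\big]\leq k^{-C\ell}\Big(\frac{4k}{\eta}\Big)^p+\Big(\frac{C_0^2p}{Q\tau^2}\Big)^{p/2}\leq2e^{-p}.
\]
Take a union bound over a $1/4$-net of the unit sphere on each support of size $s$, which is at most $(9N)^s$ vectors in all.
With probability at least $1-1/N$, every $s\times s$ principal submatrix of $B=\Phi^T\Phi-I$ has norm at most $2\tau$.

We pass from $s$ to $k$ as in~\cite{KZ14}.
Let $x$ be a unit vector supported in a set of size $k$, and let $x_T$ be its restriction to a random $s$-element subset $T$ of that set.
Since $B$ has zero diagonal,
\[
\frac{s(s-1)}{k(k-1)}|x^TBx|=\big|\E_T\langle x_T,Bx_T\rangle\big|\leq2\tau\,\E_T\|x_T\|_2^2=\frac{2\tau s}{k}.
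\]
Thus $|x^TBx|\leq2\tau(k-1)/(s-1)\leq\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
Take $M=50C_0\sqrt K/\kappa$, with $C_0$ as in Theorem~\ref{thm:lprt}, and let $r=P^1x^*$.
By Hoeffding's inequality, $\max_j|v_j|\leq\sqrt m/M$ except with probability $2Q\exp(-m/(2M^2))$.
This is at most $0.01$, because $Q\leq Kk\log N$ and $k\geq C\max\{1,\log\log N\}$.
On this event $\|r\|_\infty\leq2\sqrt m$.

Since $\log(L/Q)\geq\log(N)/4$ and $k\leq3m$, the event of Lemma~\ref{lem:kernel} gives $\|r\|_2/\sqrt{\log(L/Q)}\leq50\sqrt{Km}$.
By Theorem~\ref{thm:lprt}, with probability at least $0.97$ in all, there is a $y$ with
\[
Gy=P^1x^*,\qquad\|y\|_1\leq50C_0\sqrt{Km}=\kappa M\sqrt m<\|x^*\|_1.
\]
So $(P^1,G)$ has the property in the statement of the theorem, and that property is monotone.
Apply Lemma~\ref{lem:hide}, and note that $\ell\geq k\log(N)/K$.
\end{proof}

Finally, we show that Theorem~\ref{thm:main} cannot be extended to $\gamma=0$.
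At Fourier growth $\sqrt k$, an error of $\exp(-O(k\log N))$ already forces the lower inequality with the optimal number of rows.

\begin{proposition}
For each $\eta\in(0,1)$ there is a constant $C$ with the following property.
Let $N\geq k\geq C$ and $Q\geq Ck\log N$, and let $D$ fool $\F_{\sqrt k}$ with error $e^{-3Q}$.
Then a sample from $D$ satisfies the lower inequality in Eq.~\eqref{eq:rip} for all $k$-sparse $x$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Fix a $k$-sparse unit vector $x$.
Let $\theta=\eta/6$ and $f(A)=\exp(-\theta\|Ax\|_2^2)$.
If $\xi$ is a centered Gaussian of variance $2\theta$, then
\[
f(A)=\prod_{j=1}^Q\E_\xi\Big[\prod_a\big(\cos(\xi x_a)+iA_{j,a}\sin(\xi x_a)\big)\Big].
\]
Fixing a variable replaces its factor by a number of modulus $1$.
So every restriction $g$ of $f$ satisfies
\[
\sum_U|\hat g(U)|k^{-|U|/2}\leq\E\big[\exp(|\xi|\,\|x\|_1/\sqrt k)\big]^Q\leq4^Q,
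\]
and $4^{-Q}f\in\F_{\sqrt k}$.
The entries of $Ax$ have second moment $1$ and fourth moment at most $3$ when $A$ is uniform, so
\[
\E_D[f]\leq\E[f]+4^Qe^{-3Q}\leq\exp\big((-\theta+3\theta^2/2)Q\big)+e^{-Q}.
\]
By Markov's inequality, $\Pr_D[\|\Phi x\|_2^2\leq1-\eta/2]\leq2\exp(-\eta^2Q/24)$.
Any $k$ columns of $\Phi$ form a matrix of norm at most $\sqrt k$.
It therefore suffices to take a union bound over an $\eta/(4k)$-net on each support, which is at most $(12kN/\eta)^k$ vectors in all.
\end{proof}

\end{document}
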